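# Worst-Case Weights and Spectral Learning Time of Polynomial Threshold Units over Arbitrary Character Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A polynomial threshold unit outputs the sign of a weighted sum of a prescribed set X of monomials (characters) in n bipolar variables. We prove that, in the worst case over X and over the functions realizable with X, the required size of integer weights is $2^{\Theta(\sqrt n\,2^n)}$. We also prove that the largest condition number of a nonsingular square submatrix of the Sylvester–Hadamard matrix of order N is $2^{\Theta(N\sqrt{\log N})}$. For sets of at most m characters, the worst-case weight is $m^{\Theta(m)}$ if $m\le 2^{(1-\varepsilon)n}$ with fixed $\varepsilon>0$, and $m^{o(m)}$ if $m=2^{n-o(n)}$. Finally, we consider offline spectral learning started from the spectral vector, with relaxation factors in [0, 2] and additive terms between fixed positive constants. Its worst-case number of corrections is $2^{\Theta(\sqrt n\,2^n)}$. All lower bounds use specially constructed sets X.**

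*Keywords—polynomial threshold unit, integer weights, offline learning, Walsh–Hadamard matrix, condition number.*

## I. Introduction

Polynomial threshold units (PTU) extend the linear threshold neuron by letting it weigh products of its inputs. Two costs govern their use: the precision of the weights and the time needed to find them. Kotsovsky, Geche and Batyuk [1] studied PTU over an arbitrary set X of characters. Building on the spectral method of Dertouzos [2] and the relaxation method [3], they gave a learning rule that always terminates. They closed by asking for bounds on its number of iterations and on the size of the integer weights. We determine the worst-case order of the logarithm of both quantities.

The argument of Muroga, Toda and Takasu [4] shows that weights of size $m^{m/2}$ suffice for a unit with m terms. For linear units this is essentially optimal, by the results of Håstad [5] and of Alon and Vũ [6]. Podolskii [7] obtained the right order of the exponent for every fixed degree (see also [8]). For unrestricted degree he proved the lower bound $2^{\Omega(2^{2n/5})}$, against the upper bound $2^{O(n2^n)}$ [9]. We know of no better published bounds for an arbitrary prescribed X. Oztop and Asada [10] bound the weights when X may be chosen to fit the function. Shah and Urschel [11] found the exponential rate of ill-conditioning for contiguous submatrices of the cyclic Fourier matrix.

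We show that the true exponent over arbitrary X has order $\sqrt n\,2^n$. The factor $\sqrt n$ is the typical deviation of the Hamming weight from $n/2$, and it enters both bounds through the triangular factorization of a tensor power. In the upper bound, this factorization controls the power of 2 that divides a minor. In the lower bound, it gives a system of at most $2^\nu$ difference equations with about $\sqrt\nu\,2^\nu$ independent growing solutions. We place this system inside a PTU and make the growth factors multiply. Chaining amplifiers in this way goes back to [5, 7].

Sections II and III describe the units and the learning rule. Section IV states the results and proves the upper bounds. Section V develops the tools for the lower bounds, which are proved in Sections VI–VIII.

## II. Polynomial Threshold Units

Let $E_2=\{-1,1\}$ and $N=2^n$. A *character* of $E_2^n$ is a product of a subset of the variables. For a set X of m characters, let $\chi(\mathbf a)\in E_2^m$ be the vector of their values at $\mathbf a$. For $\mathbf w\in\mathbb R^m$ put

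$$p_{\mathbf w}(\mathbf a)=(\mathbf w,\chi(\mathbf a)).$$

The vector $\mathbf w$ is *acceptable* if $p_{\mathbf w}$ has no zero on $E_2^n$. In that case $f=\operatorname{sgn}p_{\mathbf w}$ is an *X-threshold function*, and $\mathbf w$ *realizes* f. Vector norms are Euclidean.

Let $W(n,m)$ be the least number such that, whenever $|X|\le m$, every X-threshold function of n variables is realized by integers of absolute value at most $W(n,m)$. Put $W(n)=W(n,N)$.

We also index points and characters by bit strings x, with Hamming weight $|x|$. The table of all characters is then the Sylvester–Hadamard matrix

$$H=h^{\otimes n},\qquad h=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Let $\kappa(n)$ be the largest spectral condition number of a nonsingular square submatrix of H. Finally, put

$$D_n=\sum_{x\in\{0,1\}^n}\max\Big\{\frac n2-|x|,\,0\Big\}=(1+o(1))\,2^n\sqrt{\frac n{8\pi}}.\tag{1}$$

The asymptotic formula is the usual one for the mean deviation of the binomial law.

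## III. Learning Framework

The *spectral vector* of f is $\mathbf s_X(f)=\sum_{\mathbf a}f(\mathbf a)\chi(\mathbf a)$. Let f be X-threshold, and let $f^k$ be the function computed by the current vector $\mathbf w^k$. We count a zero weighted sum as an error, so $f^k=-f$ at such a point. If $f^k=f$, learning stops. Otherwise put

$$\mathbf g^k=\mathbf s_X(f)-\mathbf s_X(f^k)=2\sum_{f^k(\mathbf a)\ne f(\mathbf a)}f(\mathbf a)\chi(\mathbf a),\qquad F_k=-(\mathbf w^k,\mathbf g^k)\ge0.$$

The correction of [1] is

$$\mathbf w^{k+1}=\mathbf w^k+\alpha_k\mathbf g^k,\qquad \alpha_k=\frac{\sigma_kF_k+\tau_k}{\|\mathbf g^k\|^2}.\tag{2}$$

We fix constants $0<\tau_-\le\tau_+$, use the initial vector recommended in [1], and assume that

$$\mathbf w^0=\mathbf s_X(f),\qquad 0\le\sigma_k\le2,\qquad \tau_-\le\tau_k\le\tau_+.\tag{3}$$

The integer vector $\mathbf g^k$ has a positive inner product with every realization of f, so it is nonzero. By Parseval's identity, $\|\mathbf w^0\|\le N$ and $1\le\|\mathbf g^k\|\le2N$.

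**Remark 1.** In [1] zero weighted sums are avoided by shortening a step by a factor of at most 2. Such runs satisfy (3) with $\tau_-/2$ in place of $\tau_-$, so our results cover them.

## IV. Main Results and Upper Bounds

In the following statements c is a positive absolute constant.

**Proposition 1.** For all sufficiently large n,

$$c\sqrt n\,2^n\le\log_2W(n)\le D_n+n+1,\qquad c\sqrt n\,2^n\le\log_2\kappa(n)\le D_n.$$

**Proposition 2.** For all $1\le m\le N$,

$$\log_2W(n,m)\le\min\Big\{\frac m2\log_2m,\ \ m\sqrt{\frac n2\ln\frac{eN}m}+n+1\Big\}.$$

If $0<\varepsilon<1$ and $m_0(\varepsilon)\le m\le2^{(1-\varepsilon)n}$, then $\log_2W(n,m)\ge c\,\varepsilon\,m\log_2m$.

In particular, $W(n,m)=m^{o(m)}$ when $m=2^{n-o(n)}$.

**Proposition 3.** Fix $\tau_-$ and $\tau_+$. For every X and every X-threshold function of n variables, each run of (2), (3) stops after at most $2^{2D_n+O(n)}$ corrections. For all sufficiently large n there are a set X and an X-threshold function on which each such run makes at least $2^{c\sqrt n\,2^n}$ corrections.

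*Proof of the upper bounds.* We have $h=L\operatorname{diag}(1,-2)L^T$, where $L=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Taking tensor powers gives the known diagonal form of the Sylvester matrix (see, e.g., [12]):

$$H=L^{\otimes n}\operatorname{diag}\big((-2)^{|x|}\big)\,(L^{\otimes n})^T.$$

Let $Y_m$ consist of m strings of least weight. By the Cauchy–Binet formula, every minor of H of order m is divisible by $\prod_{x\in Y_m}2^{|x|}$.

Let A be a nonsingular submatrix of order m. Its singular values are at most $\sqrt N$, so the least one is at least $|\det A|\,N^{-(m-1)/2}$. Hence

$$\log_2\operatorname{cond}A\le\sum_{x\in Y_m}\Big(\frac n2-|x|\Big)\le D_n.\tag{4}$$

Now let f be X-threshold, with $|X|=m$. The polyhedron defined by $f(\mathbf a)p_{\mathbf w}(\mathbf a)\ge1$ for all $\mathbf a$ is nonempty and contains no line. It therefore has a vertex $\mathbf w=A^{-1}\mathbf y$, where A is a submatrix as above and $\mathbf y\in E_2^m$. The largest singular value of A is at least $\sqrt m$, so $\|\mathbf w\|\le\operatorname{cond}A$.

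Rounding $N\mathbf w$ to integers changes each weighted sum by at most $m/2<N$. Thus f has integer weights of size at most $2N\operatorname{cond}A$. In particular,

$$W(n)\le2N\kappa(n).\tag{5}$$

Together with (4), this proves the upper bounds of Proposition 1.

The integer vector $|\det A|\,\mathbf w$ also realizes f. By Cramer's rule and Hadamard's inequality, its entries are at most $m^{m/2}$ in absolute value. This is the argument of [4].

Next, let $\mu$ be the mean of $n/2-|x|$ over $Y_m$. For $\lambda>0$, Jensen's inequality gives

$$e^{\lambda\mu}\le\frac Nm\cosh^n\frac\lambda2\le\frac Nm\,e^{\lambda^2n/8}.$$

Optimizing over $\lambda$ yields $\mu\le\sqrt{(n/2)\ln(N/m)}$. The function $m\sqrt{\ln(eN/m)}$ increases on $[1,N]$, so (4) gives the remaining upper bound of Proposition 2.

For Proposition 3, take an integer realization $\mathbf v$ of f with $\|\mathbf v\|\le2^{D_n+O(n)}$. Then $(\mathbf v,\mathbf g^k)\ge2$, and the usual relaxation estimate [3] gives

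$$\|\mathbf w^k-\tau_+\mathbf v\|^2-\|\mathbf w^{k+1}-\tau_+\mathbf v\|^2=\alpha_k\big((2-\sigma_k)F_k+2\tau_+(\mathbf v,\mathbf g^k)-\tau_k\big)\ge\frac{3\tau_-\tau_+}{4N^2}.$$

The initial squared distance is at most $2^{2D_n+O(n)}$, and the bound follows. ∎

**Remark 2.** The upper bound applies when X consists of all monomials of degree at most d. It therefore improves the bound $2^{O(n2^n)}$ stated in [9] to $2^{O(\sqrt n\,2^n)}$.

## V. Linear Schemes Inside a PTU

For $Z\subseteq E_2^n$, let $V(Z)$ be the space of vectors $\mathbf w$ for which $p_{\mathbf w}$ vanishes on Z. For $\mathbf e\in\mathbb R^m$ put

$$\rho(Z,\mathbf e)=\inf\{\|\mathbf w\|:\ \mathbf w\in V(Z),\ (\mathbf w,\mathbf e)=1\}.$$

If $\mathbf e^*$ is the orthogonal projection of $\mathbf e$ onto $V(Z)$, then $\rho(Z,\mathbf e)=1/\|\mathbf e^*\|$. The first lemma is a form of the passage from ill-conditioned equations to threshold functions used in [6].

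**Lemma 1.** Suppose that $\mathbf e^*\ne0$.

(a) For each $\eta\in E_2$ there are acceptable vectors $\bar{\mathbf w}$, arbitrarily close to $\mathbf e^*$, such that every realization $\mathbf w$ of $\operatorname{sgn}p_{\bar{\mathbf w}}$ satisfies $\eta\,(\mathbf w,\mathbf e-\mathbf e^*)\ge0$.

(b) If $\mathbf e=\chi(\mathbf a_0)$ for some point $\mathbf a_0$, then $W(n,m)\ge\rho(Z,\mathbf e)/\sqrt m$.

*Proof.* Write $\mathbf e-\mathbf e^*=\sum_{\mathbf a\in Z'}\gamma_{\mathbf a}\chi(\mathbf a)$, where $Z'\subseteq Z$, the vectors $\chi(\mathbf a)$ are independent and all $\gamma_{\mathbf a}\ne0$. The inequalities $\eta\gamma_{\mathbf a}p_{\mathbf v}(\mathbf a)>0$, $\mathbf a\in Z'$, define a nonempty open set. Choose an acceptable $\mathbf v$ in it. Then $\bar{\mathbf w}=\mathbf e^*+\delta\mathbf v$ satisfies (a) for all small $\delta>0$.

For (b) take $\eta=-1$. Since $(\mathbf e^*,\mathbf e)>0$, we have $p_{\bar{\mathbf w}}(\mathbf a_0)>0$ for small $\delta$. Every integer realization therefore satisfies

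$$1\le(\mathbf w,\mathbf e)\le(\mathbf w,\mathbf e^*)\le\|\mathbf w\|/\rho(Z,\mathbf e).\qquad∎$$

A *scheme* on a cube is a linear system for b real functions $u_1,\dots,u_b$ on that cube, called *wires*. It has constraints of two kinds:

1. Each $u_i$ lies in the span of a prescribed set $X_i$ of characters.
2. At each point $\mathbf a$ there is a list of equations $\sum_i\varepsilon_iu_i(\mathbf a)=0$ with $\varepsilon_i\in\{0,\pm1\}$. The list may depend on $\mathbf a$ arbitrarily.

Unless stated otherwise, $X_i$ contains all characters.

**Lemma 2.** Add $2b$ variables $y_i,y_i'$ to the cube of a scheme, and let $X=\{\chi y_i,\ \chi y_i':\ 1\le i\le b,\ \chi\in X_i\}$. There is a set Z such that the polynomials $p_{\mathbf w}$ with $\mathbf w\in V(Z)$ are exactly the polynomials

$$\sum_iu_i(\mathbf a)(y_i+y_i'),$$

where $(u_1,\dots,u_b)$ solves the scheme.

*Proof.* A polynomial over X has the form $\sum_i(u_iy_i+u_i'y_i')$. Put into Z all points with $y'=-y$. Vanishing at these points is equivalent to $u_i=u_i'$ for all i. Then, for each equation at $\mathbf a$, add a point $(\mathbf a,y,y')$ with $y_i+y_i'=2\varepsilon_i$. ∎

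A scheme with $O(1)$ wires thus enlarges the cube by only a constant factor.

Call an operator *short* if it is a product of $O(1)$ factors, each of which is diagonal with entries $\pm1$ in either the basis of points or the basis of characters. All such $O(1)$ bounds below are absolute.

For a short operator U, the relation $v=Uu$ can be imposed with $O(1)$ wires. A factor that is diagonal on points gives equations of the second kind. A factor that is diagonal on characters is expressed by $u=u'+u''$ and $v=u'-u''$, where $u'$ and $u''$ have complementary character sets. None of the auxiliary wires has a larger norm than u.

**Lemma 3.** Split the bits of a point as $(s,x)$, where s has k bits. The following operators are short.

(a) For even k and any map $\phi$, the substitution $u(s,x)\mapsto u(s\oplus\phi(x),x)$.

(b) For $4\mid k$, the Walsh transform $2^{-k/2}h^{\otimes k}$ in the variable s.

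(c) For $4\mid k$, the substitution $u(s,x)\mapsto u(\mu(x)s,x)$. Here s is suitably identified with an element of the field $\mathbb F$ of order $2^k$, and $\mu$ is any map into $\mathbb F\setminus\{0\}$.

*Proof.* We use a binary form of Bluestein's chirp factorization [13]. Split s into halves $s',s''$, and put $\beta(s)=(-1)^{s'\cdot s''}$. All character sums of $\beta$ equal $\pm2^{k/2}$. Hence convolution in s with $2^{-k/2}\beta$ is diagonal on characters, with entries $\pm1$.

Multiplying by $\beta$ before and after this convolution gives a short operator $\mathcal F$ with kernel

$$2^{-k/2}(-1)^{s'\cdot r''+s''\cdot r'}.$$

The operator in (a) is $\mathcal F$, followed by multiplication by $(-1)^{\phi'(x)\cdot s''+\phi''(x)\cdot s'}$, followed by $\mathcal F$. This proves (a).

Now let $4\mid k$, so that each half has even length. By (a), every block unitriangular binary linear map of $(s',s'')$ gives a short substitution, even if the map depends on x. For an invertible binary matrix P of order $k/2$,

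$$\begin{pmatrix}1&P\\0&1\end{pmatrix}\begin{pmatrix}1&0\\P^{-1}&1\end{pmatrix}\begin{pmatrix}1&P\\0&1\end{pmatrix}=\begin{pmatrix}0&P\\P^{-1}&0\end{pmatrix}.$$

For $P=1$ this map exchanges the halves. Composing it with $\mathcal F$ proves (b). The identity also shows that $E(P)=\operatorname{diag}(P,P^{-1})$ is a product of six block unitriangular maps, as in Whitehead's lemma [14].

For (c), regard $s',s''$ as the coordinates of s over the subfield $\mathbb F_0$ of order $2^{k/2}$. Multiplication by $\mu$ is the product of a matrix $\operatorname{diag}(\delta,1)$, where $0\ne\delta\in\mathbb F_0$, and a matrix in $SL_2(\mathbb F_0)$. The latter is a product of at most four unitriangular matrices.

Let $\Phi$ be squaring on $\mathbb F_0$, which is a binary linear map. Then $\Phi\delta\Phi^{-1}=\delta^2$, so

$$E(\Phi)\,E(\delta)\,E\big((\delta\Phi)^{-1}\big)=\operatorname{diag}(\delta,1).$$

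Thus multiplication by $\mu(x)$ is a product of $O(1)$ block unitriangular maps. By inserting identity factors, we make the pattern of upper and lower factors independent of x. This proves (c). ∎

## VI. Large Weights over Dense Character Sets

**Lemma 4.** There is $c_1>0$ such that the following holds for all large n. There exist a set X of characters of $E_2^n$, a character $\xi\in X$ with unit coordinate vector $\mathbf e$, and sets $Z_1,Z_2$ for which the numbers $\rho_i=\rho(Z_i,\mathbf e)$ are finite and

$$\min\{\rho_1,\ \rho_2/\rho_1\}\ge2^{c_1\sqrt n\,2^n}.$$

Moreover, some point $\mathbf a_0$ satisfies $p_{\mathbf w}(\mathbf a_0)=2(\mathbf w,\mathbf e)$ for all $\mathbf w\in V(Z_1)$.

*Proof.* Let $\nu$ be a large multiple of 4. Put

$$Q=2^\nu,\qquad B=\{x\in\{0,1\}^\nu:\ |x|<\nu/2\},\qquad R=\sum_{x\in B}(\nu-2|x|)=2D_\nu.$$

*Step 1: a difference equation with many growing solutions.* Consider the following product, which is of the kind that generates Golay's complementary sequences [15]:

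$$G(z)=h\begin{pmatrix}1&0\\0&z\end{pmatrix}h\begin{pmatrix}1&0\\0&z\end{pmatrix}h=\begin{pmatrix}1+2z-z^2&1+z^2\\1+z^2&1-2z-z^2\end{pmatrix}.$$

Its determinant is $-8z^2$. Its corner entry $\pi(z)=1+2z-z^2$ is irreducible over $\mathbb Q$, with roots $\theta=1+\sqrt2$ and $-1/\theta$.

Let $M(z)$ be the $B\times B$ submatrix of $G(z)^{\otimes\nu}$. Over $\mathbb Q(z)$ we have

$$G=L_1\operatorname{diag}(\pi,\,-8z^2/\pi)\,L_1^T$$

with $L_1$ lower unitriangular. The $(x,x')$ entry of $L_1^{\otimes\nu}$ vanishes unless $x'\le x$ coordinatewise. Since B is closed downwards, the tensor power of this factorization restricts to B. Therefore

$$\det M(z)=\prod_{x\in B}\pi^{\nu-2|x|}(-8z^2)^{|x|}=\mathrm{const}\cdot z^{d}\,\pi(z)^R,\tag{6}$$

where the constant is nonzero and $0\le d\le\nu Q$.

Let S be the shift $(Sq)(t)=q(t+1)$ on sequences $q:\mathbb Z\to\mathbb Q^B$, and let $\mathcal L=\ker M(S)$. The operator S is invertible. The Smith form of M over $\mathbb Q[z]$ and (6) therefore give

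$$\dim\mathcal L=2R,\qquad \pi(S)^R\mathcal L=0.$$

*Step 2: a triangular basis.* A sequence in $\ker\pi(S)^R$ is determined by its *window* $q(0),\dots,q(2R-1)$. In window coordinates, S acts on each component by the companion matrix C of $\pi^R$.

Each space $\mathcal L_i=\mathcal L\cap\ker\pi(S)^i$, $i\le R$, is thus the kernel of an integer matrix whose size and entry lengths are $Q^{O(1)}$. By Cramer's rule, it has a basis whose windows consist of integers with $Q^{O(1)}$ bits.

Go through these bases for $i=1,\dots,R$. Whenever a vector $\varphi$ is outside the span of the vectors already retained, retain both $\varphi$ and $S\varphi$. The span stays S-invariant, because $\pi(S)\varphi\in\mathcal L_{i-1}$. The two new vectors are independent modulo the previous span, because $\pi$ has no rational root.

Number the retained pairs in reverse order. We obtain a basis $\varphi_j,S\varphi_j$ $(1\le j\le R)$ of $\mathcal L$ such that, for every $K\ge1$,

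$$S^K\varphi_j=P_{K-1}\varphi_j+P_KS\varphi_j+(\text{terms with indices greater than }j).\tag{7}$$

Here $P_K=\Theta(\theta^K)$ are the Pell numbers, which satisfy $z^K\equiv P_{K-1}+P_Kz\pmod\pi$.

Let $\lambda_j,\lambda_j'$ be the coordinates corresponding to $\varphi_j,S\varphi_j$. By Cramer's rule again, they extend to linear forms in the window whose rational coefficients have $Q^{O(1)}$ bits. From now on we extend scalars to $\mathbb R$.

*Step 3: multiplying the growth factors.* Let $\ell$ be a multiple of 4. Define K by requiring that the interval of integers

$$I=[-2\nu Q,\ K+2\nu Q]$$

have $2^\ell-1$ elements. Assume that $K\ge Q^{C_0}$ for a sufficiently large absolute constant $C_0$. Every quantity denoted by $Q^{O(1)}$ in this proof is then $o(K/\log K)$.

The matrices $C^{\pm1}$ have order $2R$, spectral radius $\theta$ and norm $2^{O(R)}$. Schur triangularization gives

$$\|C^{\pm t}\|\le(1+t\,2^{O(R)})^{2R}\,\theta^t\qquad(t\ge0).$$

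Hence all values of the $\varphi_i$ on I, and all numbers $\lambda_j(S^K\varphi_i)$, have modulus at most $\theta^{K+o(K)}$.

For an integer $1\le J<R$ and a real number $\omega$, impose the $2R$ boundary equations

$$\begin{aligned}&\lambda_j'(q)=0\quad(1\le j\le R),&&\lambda_j(q)=0\quad(j<R-J),\\&\lambda_{R-J}(q)=\omega,&&\lambda_{j+1}(q)=\lambda_j(S^Kq)\quad(R-J\le j<R).\end{aligned}\tag{8}$$

Let $\omega=1$. By (7), these equations have exactly one solution $q=\sum_j\zeta_j\varphi_j$ in $\mathcal L$. Its first nonzero coefficient is $\zeta_{R-J}=1$, and the later ones satisfy

$$\zeta_{j+1}=P_{K-1}\zeta_j+\sum_{i<j}\lambda_j(S^K\varphi_i)\,\zeta_i.$$

We claim that $\tfrac12P_{K-1}\le\zeta_{j+1}/\zeta_j\le2P_{K-1}$ for $R-J\le j<R$. If this holds at the earlier indices, then $\sum_{i<j}\zeta_i\le4\zeta_j/P_{K-1}$. The last sum in the recurrence then has modulus at most $\theta^{o(K)}\zeta_j$, which gives the claim at j. Since $J=o(K)$, we obtain

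$$\lambda_R(q)=\theta^{JK+o(K)},\qquad \max_{t\in I,\ x\in B}|q(t,x)|\le\theta^{JK+O(K)}.\tag{9}$$

*Step 4: the scheme.* We work on the cube $\mathbb F\times\{0,1\}^\nu$, where $|\mathbb F|=2^\ell$. Fix a generator $\gamma$ of the multiplicative group of $\mathbb F$, and write $u(t,x)$ for $u(\gamma^t,x)$, $t\in I$. The value $s=0$ is not used.

By Lemma 3, the following operators are short:

- any cyclic shift in t;
- the normalized Walsh transform U in x;
- the cyclic shear $(\Delta u)(t,x)=u(t+|x|,x)$.

Take a wire q that vanishes for $x\notin B$ and for $s=0$. Require

$$(U\Delta U\Delta U\,q)(t,x)=0\qquad(x\in B;\ \ t,\,t+2\nu\in I).\tag{10}$$

We have $\Delta=\operatorname{diag}(1,S)^{\otimes\nu}$, and no shift in (10) wraps around. So (10) says that $(M(S)q)(t)=0$ for these t. In particular, the restriction to I of any element of $\mathcal L$ satisfies (10).

Conversely, suppose that q satisfies (10). Apply the adjugate of M, whose degree is at most $2\nu(|B|-1)$. By (6), we get $(\pi(S)^Rq)(t)=0$ for $0\le t\le K$. Hence q agrees on $[0,K+2R]$ with a two-sided sequence $\tilde q\in\ker\pi(S)^R$. The sequence $M(S)\tilde q$ lies in the same kernel and has a zero window, so it vanishes. Thus $\tilde q\in\mathcal L$, and q agrees with $\tilde q$ on both windows used in (8).

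It remains to impose (8). Let $\omega$ be a wire with character set $\{1\}$, that is, a constant. Take wires $q^0,q^1$ that are $2R$-periodic in t within I. Require that they agree with q on $[0,2R)$ and on $[K,K+2R)$, respectively. Finally, take a wire v with

$$v(t+1,x)=\varepsilon_0v(t,x)+\varepsilon_1q^0(t,x)+\varepsilon_2q^1(t,x)+\varepsilon_3\,\omega\qquad(0\le t<K).$$

The coefficients $\varepsilon_0\in\{0,1,2\}$ and $\varepsilon_1,\varepsilon_2,\varepsilon_3\in\{0,\pm1\}$ may be chosen separately for each $(t,x)$. The coefficient 2 is obtained with a second copy of v.

During one period, the row x of v can be reset or doubled once, and can then add any signed selection of $\omega$ and the window values in that row. After denominators are cleared, each equation of (8) has integer coefficients with $Q^{O(1)}$ bits. By Horner's rule, row x computes its share of this equation with one period per bit. The term containing $\omega$ is assigned to row 0.

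At the moment t when this computation ends, we require $(Uv)(t,0)=0$. This says that the sum of the shares is zero, which is the desired equation. All $2R$ equations are processed in $Q^{O(1)}<K$ steps, after which the coefficients are set to zero.

The scheme has $b=O(1)$ wires, and its character sets do not depend on J.

*Step 5: the norms.* Apply Lemma 2 with $u_1=\omega$. It gives a set X and sets $Z^{(J)}$. Let $\xi=y_1$, so that $(\mathbf w,\mathbf e)=\omega$. For $\mathbf a_0$ take any point with $y_1=y_1'=1$ and $y_i'=-y_i$ for $i>1$.

Every solution with $\omega=1$ has $\lambda_R(q)=\theta^{JK+o(K)}$. Its weight vector satisfies $|\lambda_R(q)|\le2^{o(K)}\|\mathbf w\|$. Conversely, the sequence in (9) extends to a solution of the scheme in which all wires are bounded by $\theta^{JK+O(K)}$. Therefore

$$\rho(Z^{(J)},\mathbf e)=\theta^{JK+O(K)}.\tag{11}$$

Given n, put $\nu=4\lfloor\delta n\rfloor$ for a small absolute constant $\delta>0$. Let $\ell$ be the largest multiple of 4 not exceeding $n-\nu-2b$, and leave the remaining variables unused. Then $K\ge Q^{C_0}$ for large n. By (1),

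$$KR=\Theta(2^\ell\,2^\nu\sqrt\nu)=\Theta(\sqrt n\,2^n).$$

The lemma follows from (11) with $J=\lfloor R/2\rfloor$ for $Z_1$ and $J=R-1$ for $Z_2$. ∎

*Proof of the lower bounds in Proposition 1.* In Lemma 4 we have $\rho(Z_1,\chi(\mathbf a_0))=\rho_1/2$. Lemma 1(b) gives $W(n)\ge\rho_1/(2\sqrt N)$. The bound for $\kappa(n)$ then follows from (5). ∎

## VII. Large Weights over Sparse Character Sets

When $m\le2^{(1-\varepsilon)n}$, a constant fraction of the variables can serve as addresses. They provide a simpler amplifier.

*Proof of the lower bound in Proposition 2.* Let

$$A=\begin{pmatrix}1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix},\qquad T=\begin{pmatrix}2&-1&-1&-1\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$

Both A and TA are nonsingular matrices with entries $\pm1$. The row $(1,-1,-1,-1)$ is a left eigenvector of T with eigenvalue 2. The last three unit rows are left eigenvectors with eigenvalue 1.

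Put $M=4^k$. Then $T^{\otimes k}$ has a basis of left eigenvectors $\lambda_1,\dots,\lambda_M$ with entries $0,\pm1$. The eigenvalues are $2^{d_j}$, where $\sum_jd_j=kM/4$. We order them so that $d_M=0$.

Let $|\mathbb F|=2^\ell$ with $4\mid\ell$. We use vector wires $u:\mathbb F\to\mathbb R^M$, each with its own address variables $z_1,\dots,z_k\in E_2^4$. A vector wire is represented by the ordinary wire

$$(z_1\otimes\dots\otimes z_k)\,(A^{-1})^{\otimes k}u(s).$$

Its characters are the products of an allowed character of s with one variable from each $z_i$. There are at most $M2^\ell$ of them.

Choosing the $z_i$ among the rows of A reads any component of $u(s)$. Choosing them among the rows of TA reads any component of $T^{\otimes k}u(s)$. Different wires are addressed independently, so an equation at s may combine one arbitrary reading from each wire. In particular, short operators in s can be applied componentwise.

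Write $s=\gamma^t$ as before, and put $K=2^\ell-2$. Impose

$$q(t+1)=T^{\otimes k}q(t)\qquad(0\le t<K).$$

Let $q^0,q^1$ be vector wires that are constant in s and equal to $q(0),q(K)$, respectively. As in Step 4, one component of a further wire can accumulate in M steps any form in $q^0,q^1$ with coefficients $0,\pm1$. If $M^2\le K$, we can therefore impose

$$\lambda_{j+1}q^0=\lambda_jq^1\qquad(1\le j<M),$$

and then compute $\lambda_1q^0$. The scheme has $b=O(1)$ wires. It has a solution for every value of $\lambda_1q^0$, and every solution satisfies

$$\lambda_Mq^0=2^{KkM/4}\,\lambda_1q^0.$$

Lemma 2 gives a set of at most $2bM2^\ell$ characters in $\ell+b(4k+2)$ variables, together with a set Z. Choose

$$k=\Big\lfloor\frac{\varepsilon\log_2m}{10b}\Big\rfloor,$$

and let $\ell$ be the largest multiple of 4 with $2bM2^\ell\le m$. For $m\ge m_0(\varepsilon)$ we have $M^2\le K$ and $KM=\Theta(m)$. The number of variables is at most $(1+\varepsilon)\log_2m\le n$.

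On $V(Z)$, the value of $p_{\mathbf w}$ at a suitable point $\mathbf a_0$ is $2\lambda_1q^0$. Each component of $q^0$ is also half of a value of $p_{\mathbf w}$, so $|\lambda_Mq^0|\le M\sqrt m\,\|\mathbf w\|$. Lemma 1(b) now yields

$$\log_2W(n,m)\ge KkM/4-O(\log m)\ge c\,\varepsilon\,m\log_2m.\qquad∎$$

## VIII. Slow Spectral Learning

Large integer weights do not immediately imply slow learning, because (2) works with real vectors. We construct a vector $\mathbf d$ that almost satisfies all the sign conditions but is almost orthogonal to every realization. The initial vector correlates with $\mathbf d$, and each correction can remove very little of this correlation.

*Proof of the lower bound in Proposition 3.* Apply Lemma 4 with $n-1$ variables, and put

$$\epsilon=\max\{1/\rho_1,\ \rho_1/\rho_2\}=2^{-\Omega(\sqrt n\,2^n)}.$$

Write the projection of $\mathbf e$ onto $V(Z_i)$ as $\mathbf d_i/\rho_i$. Then $\|\mathbf d_i\|=1$ and $(\mathbf d_i,\mathbf e)=1/\rho_i$.

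Add a variable y, and let

$$X'=X\cup\{y\chi:\ \chi\in X,\ \chi\ne\xi\}.$$

A weight vector over $X'$ is determined by the weight vectors $\mathbf u,\mathbf v$ of its restrictions to $y=1$ and $y=-1$. We denote it by $[\mathbf u,\mathbf v]$. The only constraint on the pair is $(\mathbf u,\mathbf e)=(\mathbf v,\mathbf e)$, and

$$([\mathbf u,\mathbf v],[\mathbf u',\mathbf v'])=\tfrac12(\mathbf u,\mathbf u')+\tfrac12(\mathbf v,\mathbf v').$$

Use Lemma 1(a) to choose $\bar{\mathbf u}$ for $Z_1$ with $\eta=1$, and $\bar{\mathbf v}$ for $Z_2$ with $\eta=-1$. Take them so close to the projections that both have a positive $\xi$-coordinate, and that $p_{\bar{\mathbf u}}$ has the sign of $p_{\mathbf d_1}$ wherever the latter is nonzero. Rescale $\bar{\mathbf v}$ to make the two $\xi$-coordinates equal.

Let f be the function realized by $[\bar{\mathbf u},\bar{\mathbf v}]$. Every realization $\mathbf w=[\mathbf u,\mathbf v]$ of f satisfies

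$$\frac{(\mathbf u,\mathbf d_1)}{\rho_1}\le(\mathbf u,\mathbf e)=(\mathbf v,\mathbf e)\le\frac{(\mathbf v,\mathbf d_2)}{\rho_2}.$$

Put $\mathbf d=[\mathbf d_1,\ \mathbf e/\rho_1]$. For every realization it follows that

$$(\mathbf w,\mathbf d)\le\epsilon\|\mathbf v\|\le2\epsilon\|\mathbf w\|.\tag{12}$$

On the half $y=1$ we have $fp_{\mathbf d}=|p_{\mathbf d_1}|$. On the other half, $|p_{\mathbf d}|\le\epsilon$. Since $\sum p_{\mathbf d_1}^2=N/2$ over the first half, for large n we obtain

$$(\mathbf w^0,\mathbf d)\ge\sqrt{N/2}-N\epsilon\ge2,\qquad(\mathbf g^k,\mathbf d)\ge-2N\epsilon.\tag{13}$$

If learning stops after r corrections, then (12) and (13) give

$$\frac1\epsilon\le\|\mathbf w^r\|+N\sum_{k<r}\alpha_k.\tag{14}$$

Adding $\sigma_kF_k\mathbf g^k/\|\mathbf g^k\|^2$ to $\mathbf w^k$ does not increase its norm, because $0\le\sigma_k\le2$. Hence $\|\mathbf w^k\|\le N+k\tau_+$. Also $\alpha_k\le2\|\mathbf w^k\|+\tau_+$. The right side of (14) is therefore $O(N^2(r+1)^2)$, and $r\ge2^{c\sqrt n\,2^n}$ for large n. ∎

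## IX. Conclusions

Over an arbitrary prescribed set of characters, a PTU with n inputs needs $\Theta(\sqrt n\,2^n)$ bits for its largest weight in the worst case. The logarithm of the worst condition number of a nonsingular Sylvester–Hadamard submatrix has the same order. Under (3), so does the logarithm of the worst spectral learning time. This answers the closing questions of [1] on weights and iterations in the worst case over X, up to constant factors in the exponents.

We have not determined the leading constant in $\log_2W(n)$, or the order of $\log W(n,m)$ throughout the range $m=2^{n-o(n)}$. Our lower bounds also do not apply to the set of all monomials of degree at most d. Whether that set requires weights $2^{\Omega(\sqrt n\,2^n)}$ for d near $n/2$ is left open.
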